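# Calibrating Altruistic Vehicles from the Traffic Counts of Selfish Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altruistic vehicles add to their own delay the delay that they cause to others. This externality is hard to measure, and it is often taken from a model fitted to selfish traffic. We study when such a fit can be trusted. Every link has its own unknown delay function of its own flow, and the fitted model is nonparametric. The only data are link counts at selfish equilibria that use all listed routes. For reduced networks (indecomposable, with series links and parallel lanes merged), the answer depends on whether there is a *blind spot*: two or more links whose flows are tied to a single parameter. An isolated on-ramp has one, as does every network with one origin–destination pair. With a blind spot, identification fails locally, whatever the delays. Without one, for almost all polynomial delays of sufficiently high degree, the counts over any connected open set of demands determine the delays on the observed flow ranges, up to one common factor and terms that cancel from route comparisons. The recovery is Lipschitz stable. For single-destination networks the condition is a form of 3-connectivity, and the conclusion holds for almost all BPR delays of each integer degree $d\ge2$. In that case, altruistic vehicles calibrated from finitely many noisy counts have equilibria close to those of perfectly informed vehicles, provided that the latter lie inside the observed ranges.

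## I. Introduction

Selfish drivers ignore the delay that they impose on others, which makes traffic equilibria inefficient [2]. Charging each vehicle for this externality removes the loss [3]. Automated vehicles offer a second remedy, since they can be programmed to count the externality without being charged. In [4], [5], [6], such altruistic vehicles are studied on networks, and in [7] at weaving ramps.

In [1], Li, Brown and Horowitz study altruistic lane choice at an on-ramp. They find how many altruistic vehicles are needed to reduce or minimize the social delay. They also single out the externality as the hard quantity to measure, model its error by one common factor, and find the most robust altruism level. Their delay model has to be calibrated at each ramp. In [8], a model of this kind is calibrated by requiring the observed lane shares to satisfy the equilibrium conditions. This is natural, because drivers respond to costs, such as the discomfort of changing lanes, that no clock records. In [9], the same principle is developed for networks, with guarantees that the fitted model predicts future equilibria. In [10], one congestion function shared by all links is fitted in this way and used to compute the social optimum.

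A model that predicts selfish traffic perfectly may still have the wrong externalities. When do the choices of selfish vehicles determine the costs that altruistic vehicles need? In this work, we answer this question when each link has its own unknown delay function. For reduced networks, and for equilibria that use all listed routes, we prove the following.

- A blind spot leaves an infinite-dimensional local ambiguity. At an isolated on-ramp, any change of the selfish flow is arbitrarily harmful under some model that fits all counts (Section III).
- Blind spots are the only obstruction for generic delays. This holds locally for smooth delays, and on the whole observed range for polynomials of high enough degree. Two demand parameters then suffice (Section IV).
- With a single destination, the criterion is 3-connectivity of an augmented graph. It applies to almost all Bureau of Public Roads (BPR) delays $b_e+a_ex^d$ with integer $d\ge2$, but not to affine delays. Thus one on-ramp with varying inflow suffices to calibrate a whole 3-connected network (Section V).
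- In the BPR case, noisy counts suffice to approximate any perfectly informed equilibrium inside the observed ranges (Section VI).

We know of no earlier characterization of this kind. In [11], target flows are induced without knowing the delays, but by active experiments such as tolls. In [12], one function shared by two elements is recovered up to scale from their equilibria. In [13], a similar 3-connectivity condition governs the recovery of constant link delays from measured route delays. In [14], a linear conductivity is recovered from two interior current fields.

Our problem extends the uniqueness of additive utilities [15], and its equations are abelian relations in the sense of web geometry [16]. From that field we borrow the finite determination of such relations and their decomposition under a symmetry [17]. We also use a standard averaging argument for functional equations [18] and a classical construction of 3-connected graphs [19].

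## II. The Model

Let $E$ be a set of $n$ links. Each commodity $i$ has a finite set of routes, viewed as $0/1$ vectors in $\mathbb R^E$. A commodity with one route is captive, like the ramp traffic in [1]. The demand $q$ ranges over the positive vectors of a linear space $\mathcal D$. Let $Z$ be the span of the differences between routes of the same commodity. Fix one route $r_i$ for each commodity, and put
$$F=Z+\Big\{\sum_i q_ir_i:q\in\mathcal D\Big\},\qquad k=\dim F-\dim Z .$$
All link flows lie in $F$, and rerouting moves them along $Z$.

For a subspace $L$ and $A\subseteq E$, let $L|_A$ be its projection to $\mathbb R^A$, and let $L[A]$ consist of its vectors supported in $A$. Products and powers of vectors are entrywise. A *profile* $g=(g_e)$ is a tuple of functions of one variable, and $g(x)=(g_e(x_e))_e$. The true delays $\ell_e$ are smooth on $(0,\infty)$, with $\ell_e>0$ and $\ell_e'>0$. The social delay is $J_{\rm soc}(x)=x\cdot\ell(x)$.

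**Definition 1.** Let a fraction $\alpha$ of each commodity be altruistic, with altruism level $\beta\ge0$ and delay model $g$. A flow is a *choice equilibrium* if selfish vehicles use routes of least $\ell$-cost and altruistic vehicles use routes of least $(g+\beta xg')$-cost. It is *ideal* if $g=\ell$.

The data come from $\alpha=0$, where the equilibrium link flow $x(q)$ is unique. Call $q$ *interior* if some equilibrium has positive flow on every route. Then
$$\ell(x(q))\perp Z. \tag{1}$$
As in [1], only interior equilibria are considered. Strictly slower routes are removed from the model, and we make no claim about them. We assume that the network has an interior demand for some delays, so both $F$ and $Z^\perp$ contain positive vectors.

A *count set* is a set $M=x(U)$, where $U\subseteq\mathcal D$ is a nonempty connected open set of interior demands. By the implicit function theorem, $M$ is a connected open part of the $k$-dimensional manifold $\{x\in F:x>0,\ \ell(x)\perp Z\}$. The *observed range* of link $e$ is the interval $I_e=\{x_e:x\in M\}$.

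Throughout, the network is *reduced*:

- **(A1)** $Z\neq0$, and $Z\ne Z[A]\oplus Z[E\setminus A]$ whenever $\emptyset\ne A\ne E$. Otherwise (1) splits into separate problems.
- **(A2)** No two coordinates are proportional on $F$. Links in series count as one link.
- **(A3)** Unless $n=2$, no nonzero vector of $Z$ is supported on two links. Parallel lanes count as one link.

By (A1), each link $e$ has $z_e\neq0$ for some $z\in Z$. Also, a diagonal matrix that preserves $Z$, over any field containing $\mathbb R$, is scalar, because its spectral projections preserve $Z$.

A polynomial profile $\nu$ is *null* if $\nu(x)\perp Z$ for all $x\in F$. Constant differences of node potentials are examples. Differentiating along $x$ and along $z\in Z$ gives
$$x\nu'(x)\perp Z,\qquad \sum_e z_e^2\nu_e'(x_e)=0\qquad(x\in F). \tag{2}$$
A smooth profile orthogonal to $Z$ on a convex open subset of $F$ agrees there with a null profile of degree less than $n$. To see this, differentiate $n$ times and use (A2) and Lemma 1(a) below. In particular, the null profiles form a finite-dimensional space.

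For compact $K\subset M$, let $R_K(g)$ be the maximum distance from $g(x)$ to $Z^\perp$ over $x\in K$.

**Definition 2.** A continuous profile $g$ is *consistent* with $M$ if $g(x)\perp Z$ on $M$. The set $M$ *reveals* $\ell$ if no $I_e$ is a point and every consistent $g$ equals $\kappa\ell+\nu$ on the observed ranges, with $\kappa\in\mathbb R$ and $\nu$ null. It reveals $\ell$ *stably* if, in addition, for all compact intervals $J_e\subset\operatorname{int}I_e$ there are a compact $K\subset M$ and a constant $C$ such that every continuous $g$ satisfies
$$\min_{\kappa,\nu}\ \max_e\ \sup_{J_e}|g_e-\kappa\ell_e-\nu_e|\le C\,R_K(g). \tag{3}$$

This is all that altruistic vehicles need. Suppose that $M$ reveals $\ell$ and that $g$ is consistent with $g'>0$. By (2), $\kappa>0$, and the route cost differences under $g+\beta xg'$ are $\kappa$ times those under $\ell+\beta x\ell'$. So, for every $\alpha$ and $\beta$, the choice equilibria inside the observed ranges are exactly the ideal ones. A vehicle that measures $\ell$ directly and takes only the externality from $g$ acts with altruism level $\beta\kappa$. This is the common error factor postulated in [1].

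**Definition 3.** For $A\subseteq E$, let $p(A)=\dim F|_A-\dim Z[A]$. A *blind spot* is a set $A$ with $|A|\ge2$ and $p(A)=1$.

The number $p(A)$ counts the degrees of freedom left in $A$ once vehicles have rerouted inside $A$. It is at least $1$ for nonempty $A$, since $F|_A$ contains a positive vector and $Z[A]$ does not. Since $p(E)=k$, a network with one commodity is itself a blind spot.

## III. When a Blind Spot Exists

**Theorem 1.** *Suppose that a reduced network has a blind spot. For every $\ell$, every count set contains a count set that does not reveal $\ell$. On it, either some link flow is constant, or for each $\beta>0$ there is a consistent increasing model whose altruistic route cost differences are not a constant multiple of the true ones.*

*Proof.* Let $A$ be a blind spot. If $Z|_A=\mathbb R^A$, then $Z[A]$ is a hyperplane of $\mathbb R^A$ and contains a nonzero vector supported on two links. By (A3), $n=2$ and $Z=\mathbb R^2$, which contradicts (1). Hence some nonzero $w\in Z^\perp$ is supported in $A$.

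Shrink the count set until each $x_e$ is constant or has nowhere vanishing gradient. If some $x_e$ is constant, we are done. Otherwise, note that $x|_A$ lies in
$$\{y\in F|_A:y>0,\ (\ell_e(y_e))_{e\in A}\perp Z[A]\}.$$
Since $\ell'>0$, this is a manifold of dimension $p(A)=1$. After shrinking again, $x_e=\gamma_e(\tau)$ for $e\in A$, where $\tau$ is one scalar function on $M$ and $\gamma_e'\ne0$.

For smooth $h$ with compact support in $\tau(M)$, put $g_e=\ell_e+\varepsilon w_e\,h\circ\gamma_e^{-1}$ on $A$ and $g_e=\ell_e$ elsewhere. Then $g(x)=\ell(x)+\varepsilon h(\tau)w\perp Z$ on $M$, and $g$ is positive and increasing for small $\varepsilon$. These perturbations span an infinite-dimensional space, so $M$ does not reveal $\ell$.

If the altruistic route cost differences of $g$ are $\kappa$ times the true ones on $F\cap\prod I_e$, then $r=g-\kappa\ell$ solves $r+\beta xr'=\nu$ for a null $\nu$. Such $g$ also form only a finite-dimensional space. ∎

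At an isolated on-ramp the failure is global. Let link 1 carry the ramp traffic and the steadfast vehicles, and let link 2 carry the inner-lane traffic and the bypassing vehicles. This is the separable version of the model in [1]. Here $F=\mathbb R^2$ and $Z=\mathbb R(1,-1)$, so $p(E)=1$ even though three demands vary.

For every $j>0$, the delays $\ell_1^j,\ell_2^j$ give the same selfish counts at every demand. Any departure from an interior equilibrium raises one link's delay above the common equilibrium value. Under $\ell^j$, it therefore multiplies the social delay by a factor that tends to infinity with $j$. Counts at such a ramp can justify an intervention only together with assumptions on the form of the delays.

## IV. When No Blind Spot Exists

We prepare the main theorem with four lemmas.

**Lemma 1.** *Over a field of characteristic zero, let $u_e$, $e\in E$, be formal power series in several variables, with no constant terms and with pairwise independent linear parts $\lambda_e$.*

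*(a) For $m\ge n$, the powers $\lambda_e^m$ are linearly independent.*

*(b) Let $h_e$ be one-variable series of order at least $n$. If $u_f^n$ divides $\sum_e h_e(u_e)$, then $h_e=0$ for all $e\ne f$.*

*Proof.* Restrict to a plane on which the $\lambda_e$ stay pairwise independent. Choose coordinates with $\lambda_f=\sigma$ and $\lambda_e=c_e(\tau+\theta_e\sigma)$ for $e\ne f$. The $\theta_e$ are distinct. If $m\ge n$ and $\sigma^n$ divides $\sum_{e\ne f}\gamma_e\lambda_e^m$, then $\sum_{e\neq f}\gamma_ec_e^m\theta_e^j=0$ for $0\le j<n$. By Vandermonde's determinant, these $\gamma_e$ vanish. This proves (a). For (b), drop the term $h_f(u_f)$ and apply the same fact in the lowest degree that occurs in the other $h_e$. ∎

*Generic* will mean outside a proper algebraic subset. For an integer $d\ge1$ and $a\in\mathbb C^E$, define the complex cone
$$X_a=\{x\in F_{\mathbb C}:ax^d\in (Z^\perp)_{\mathbb C}\}.$$

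**Lemma 2.** *For any subspaces $Z\subseteq F$ and generic $a$, the points of $X_a$ whose set of zero coordinates is exactly $A$ form a set of dimension at most $k-p(A)$. In particular, if there is no blind spot, then $X_a\cap\{x_e=x_f=0\}$ has dimension at most $k-2$ for $e\neq f$.*

*Proof.* Let $B=E\setminus A$. Such a pair $(a,x)$ is determined by $x\in F[B]$, by $ax^d\in Z^\perp[B]$, and by $a|_A$. These pairs therefore have dimension at most
$$(\dim F-\dim F|_A)+(|B|-\dim Z+\dim Z[A])+|A|=n+k-p(A).$$
Now take the fiber over a generic $a\in\mathbb C^n$. ∎

Near a flow $x^0$, write
$$\ell_e(x_e^0+u)-\ell_e(x^0_e)\sim L_e(u)=\sum_{j\ge1}t_{e,j}u^j.$$
Let $v$ range over a fixed complement of $Z$ in $F$, identified with $\mathbb R^k$. The change $u(v)$ of the equilibrium flow is determined by
$$u(v)\in v+Z,\qquad L(u(v))\perp Z. \tag{4}$$
Let $\mathbf Z$ be a basis matrix of $Z$, and let $\Delta=\det(\mathbf Z^{\top}\operatorname{diag}(t_{e,1})\mathbf Z)$. Solving (4) degree by degree shows that the coefficients of $u(v)$ lie in $\mathbb R[t,1/\Delta]$. So (4) makes sense for any array $t$ with $\Delta\neq0$, over any field containing $\mathbb R$.

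A *formal solution* is a tuple $h$ of power series without constant terms such that $h(u(v))\perp Z$. The *trivial* solutions are spanned by $L$ and the null profiles without constant terms. By (2), $L$ is not null, so their dimension $s_0$ does not depend on $t$. Call $t$ *rigid* if $\Delta\ne0$, the linear parts $\lambda_e$ of the $u_e$ are pairwise independent, and all formal solutions are trivial.

**Lemma 3.** *If $t^*$ is rigid, there is a real polynomial $P$ in finitely many $t_{e,j}$ such that $P(t^*)\neq0$ and every real $t$ with $P(t)\ne0$ is rigid.*

*Proof.* Let $S_m(t)$ be the space of tuples of polynomials of degree at most $m$, without constant terms, that satisfy $h(u(v))\perp Z$ through degree $m$. It is the kernel of a finite matrix over $\mathbb R[t,1/\Delta]$.

When the $\lambda_e$ are pairwise independent, Lemma 1(a) shows that truncation $S_m\to S_{m-1}$ is injective for $m\ge n$. Hence $\dim S_m$ decreases to the dimension of the space of formal solutions. Choose $m\ge n$ with $\dim S_m(t^*)=s_0$. Take a largest minor of this matrix that is nonzero at $t^*$, and a $2\times2$ minor nonzero at $t^*$ for each pair $\lambda_e,\lambda_f$. Let $P$ be the product of $\Delta$ and their numerators. ∎

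**Lemma 4.** *Suppose that the Taylor coefficients of $\ell$ at $x^0\in M$ are rigid.*

*(a) The estimate (3) holds for some intervals $J_e$ with $x_e^0\in\operatorname{int}J_e$, some compact $K\subset M$ and some $C$.*

*(b) If, moreover, there is no blind spot and the $\ell_e$ are polynomials of degree $d$ whose leading coefficients satisfy Lemma 2, then $M$ reveals $\ell$ stably.*

*Proof.* (a) For small $\rho>0$, let $J_e'$ be the closed interval with center $x_e^0$ and radius $\rho|\lambda_e|$. Put
$$K=\{x^0+u(v):|v|\le2\rho\}\cap\prod_eJ'_e .$$
Let $\mathcal A$ send $g\in\bigoplus_e C(J_e')$ to the function $\mathbf Z^\top g(x)$ on $K$.

Fix $e$ and $c\in J'_e$. By moving $v$ in the direction $\pm\lambda_e$, we reach a point with $x_e=c$, with $|v|<2\rho$, and with $x_f\in\operatorname{int}J'_f$ for all $f\neq e$. This uses $|\lambda_e\cdot\lambda_f|<|\lambda_e||\lambda_f|$. Through this point, take a surface in $M$ with coordinates $(\sigma,\tau)$ such that $\sigma=x_e$ and $\partial x_f/\partial\tau\ne0$ for $f\neq e$. Take $z\in Z$ with $z_e=1$, and a narrow smooth bump $\chi$ of integral one. For $\sigma\in J'_e$ near $c$,
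$$g_e(\sigma)=\int\chi(\tau)\,z\cdot g(x(\sigma,\tau))\,d\tau-\sum_{f\ne e}z_f\int\chi(\tau)\,g_f(x_f(\sigma,\tau))\,d\tau .$$
With $x_f$ as the variable of integration, the last integrals are operators with smooth kernels.

A partition of unity now gives $\mathrm{Id}=\mathcal B\mathcal A+\mathcal K$, where $\mathcal B$ is bounded and $\mathcal K$ has a smooth kernel and is therefore compact. By Riesz theory, $\mathcal A$ has closed range and a finite-dimensional kernel. Thus $\operatorname{dist}(g,\ker\mathcal A)\le CR_K(g)$. It remains to show that each $g\in\ker\mathcal A$ has the form $\kappa\ell+\nu$ near $x^0$; finite dimension then gives a common neighborhood.

Such a $g=\mathcal Kg$ is smooth. Constants in $Z^\perp$ are null, and so are translates of null profiles by $x^0\in F$. By rigidity, after subtracting some $\kappa\ell+\nu$, all derivatives of $g$ vanish at $x^0$. Differentiate $z\cdot g(x^0+u(v))=0$ a total of $n$ times in $v$. By Lemma 1(a), each $g_e^{(n)}(x_e)$ is a linear combination, with smooth coefficients, of the $g_f^{(j)}(x_f)$ with $j<n$. Along each ray from $v=0$, the latter therefore solve a homogeneous linear differential equation with zero initial data. So $g=0$ near $x^0$.

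(b) For each continuous $g$, let $r=g-\kappa\ell-\nu$ be the remainder given by (a). Call an interval in $I_e$ that contains $x_e^0$ *controlled* if $|r_e|\le CR_K(g)$ on it, for some $K$ and $C$ independent of $g$. Let $O_e$ be the union of the controlled intervals. A bound of the same kind holds on each compact subset of $O_e$.

Let $\Sigma$ be the set of points of $M$ at which two different coordinates are endpoints of their intervals $O_e$. For $e\neq f$, the complex variety
$$\{x\in F_{\mathbb C}:\ell(x)\perp Z,\ x_e=c,\ x_f=c'\}$$
has its cone at infinity inside $X_a\cap\{x_e=x_f=0\}$, where $a$ is the vector of leading coefficients. By Lemma 2, its dimension is at most $k-2$. Hence $M\setminus\Sigma$ is connected and dense in $M$.

Let $W=(M\setminus\Sigma)\cap\prod O_e$, which contains $x^0$. Let $x\in M\setminus\Sigma$ lie in the closure of $W$. All its coordinates, except possibly one coordinate $e$, are interior to their intervals $O_f$. Take a small closed ball $B\subset M$ around $x$, and $z\in Z$ with $z_e=1$. The identity
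$$r_e(x_e)=z\cdot g(x)-\sum_{f\ne e}z_fr_f(x_f)$$
holds on $B$ and gives the required bound on the interval $x_e(B)$. This interval meets $O_e$, so it lies in $O_e$. Thus $W$ is open and closed in $M\setminus\Sigma$, and so equals it. It follows that $O_e\supseteq\operatorname{int}I_e$, which proves (3). If $g$ is consistent, then $r=0$ on these interiors and, by continuity, on the observed ranges. ∎

We can now prove the converse of Theorem 1 for generic delays.

**Theorem 2.** *Suppose that a reduced network has no blind spot. There are an integer $d_0$ and a nonzero polynomial $P$ in the $t_{e,j}$, $j\le d_0$, with the following properties.*

- *If $\ell$ is any smooth delay profile and $P\neq0$ at its Taylor coefficients at $x^0\in M$, then every consistent $g$ equals some $\kappa\ell+\nu$ near $x^0$.*
- *For each $d\ge d_0$ and Lebesgue-almost every profile $\ell$ of degree-$d$ polynomials with positive coefficients, every count set reveals $\ell$ stably.*

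*Proof.* Let the $t_{e,j}$ be independent indeterminates. We show that $t$ is rigid over the field $\mathbb R(t)$. By Lemma 2 with $d=1$, the $\lambda_e$ are pairwise independent.

*Step 1: varying one delay function.* Let $h$ be a formal solution. Choose $N\ge n$ so large that its coefficients of degree less than $n$ involve none of the $t_{f,N}$. Let $\partial_f=\partial/\partial t_{f,N}$ act on coefficients, and put
$$Y=\mathbf Z\big(\mathbf Z^\top\operatorname{diag}(L'(u))\,\mathbf Z\big)^{-1}\mathbf Z^\top .$$
Differentiating (4) shows that $\partial_fu$ is $-u_f^N$ times column $f$ of the symmetric matrix $Y$. Differentiating $z\cdot h(u)=0$ then gives
$$\sum_ez_e\,(\partial_fh_e)(u_e)=u_f^N\,\big(Y(h'(u)z)\big)_f\qquad(z\in Z). \tag{5}$$
Each $\partial_fh_e$ has order at least $n$. By Lemma 1(b), $\partial_fh_e=0$ for $e\neq f$. Then (5) shows that $(\partial_fh_f)(u_f)=u_f^N\kappa_f(u_f)$ for a power series $\kappa_f$, and that
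$$\operatorname{diag}(\kappa_f(u_f))\,z=Y(h'(u)z). \tag{6}$$
The right side lies in the span of $Z$. By (A1), all $\kappa_f(u_f)$ are equal. Any two of the $u_f$ can serve as independent coordinates, so the common value is a constant $\kappa\in\mathbb R(t)$.

At $v=0$, equation (6) expresses $\kappa$ through the linear coefficients of $L$ and $h$. Hence $\partial_f\kappa=0$. After replacing $h$ by $h-\kappa L$, we have $\partial_fh=0$ for every $f$.

*Step 2: the remainder is null.* Consider any tuple $h$, with constant terms allowed, such that $h(u)\perp Z$ and all $\partial_fh=0$. By (5), $Y(h'(u)z)=0$, which means that $zh'(u)\perp Z$. So the tuple $zh'$ has the same two properties. By induction, $z^jh^{(j)}(u)\perp Z$ for all $j\geq0$ and $z\in Z$.

Taylor's formula now gives $h(u(v)+z)\perp Z$ as a formal series in $(v,z)$. The map $(v,z)\mapsto u(v)+z$ is an invertible formal change of coordinates on $F$. Thus each homogeneous part of $h$ is a combination of null profiles, and $t$ is rigid. Lemma 3 supplies $P$ and $d_0$, and Lemma 4(a) proves the first claim.

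*Step 3: polynomial delays.* Write $\ell=b+\tilde\ell$, where $b$ collects the constant terms. Evaluating $P$ at the Taylor coefficients at $x\in F$ gives a polynomial $\tilde P(\tilde\ell,x)$, which is nonzero for $d\ge d_0$. For almost every $\tilde\ell$, the leading coefficients satisfy Lemma 2, and the zero set of $\tilde P(\tilde\ell,\cdot)$ has measure zero in $F$.

The map $x\mapsto\mathbf Z^\top\tilde\ell(x)$ is a submersion on the positive part of $F$. Count sets are open subsets of its fiber over $-\mathbf Z^\top b$. By Fubini's theorem, for almost every $b$, the points with $\tilde P\ne0$ are dense in this fiber. So every count set contains a rigid point, and Lemma 4(b) applies. ∎

Theorem 2 needs very little variation in demand. For generic positive slopes, the $\lambda_e$ are pairwise independent on $\mathcal D$, and they remain so on a generic plane in $\mathcal D$. Inside a blind spot they would be proportional. So a network without blind spots still has none when $\mathcal D$ is replaced by a generic plane containing positive demands. Two demand patterns then suffice for all $n$ unknown functions, while a single pattern always creates a blind spot.

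## V. When All Vehicles Share a Destination

The degree $d_0$ in Theorem 2 depends on the network. We now remove this dependence for an important class of networks.

Let $G=(V,E)$ be an acyclic road graph with no parallel links, one destination, and origins whose demands vary independently. All origin–destination paths are routes, and every link lies on one. Let the *terminals* $T$ be the origins and the destination. By flow decomposition, $Z$ is the cycle space of $G$, and $F$ consists of the flows conserved outside $T$. Let $H$ be the undirected graph obtained from $G$ by joining a new vertex $\omega$ to every terminal.

**Theorem 3.** *Such a network is reduced and has no blind spot if and only if $H$ is 3-connected. In that case all null profiles are constant. Moreover, for each integer $d\ge2$ and almost all positive $(a,b)$, every count set stably reveals the delays $\ell_e(x)=b_e+a_ex^d$.*

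*Proof.* We identify $F$ with the cycle space of $H$, so that flows also have coordinates on the edges at $\omega$. Vectors of $Z$ vanish on those edges. The word *link* is kept for edges of $G$.

*Step 1: the graph condition.* Suppose that the network is reduced and has no blind spot. Then $G$ is 2-connected by (A1), and $|T|-1=k\ge2$. If two vertices separate $H$, neither is $\omega$, so they cut off a component with no terminal. The links meeting this component form a set $A$ with $|A|\geq2$. Every flow in $F|_A$ is conserved except at the two vertices. So $p(A)\le1$, a contradiction.

Conversely, let $H$ be 3-connected, and let $A$ be a set of at least two of its edges. The cycle matroid of a simple 3-connected graph is 3-connected [20, Ch. 8]. That is, $\dim F|_A-\dim F[A]\ge2$ whenever $A$ also omits at least two edges. If $A$ omits at most one edge, then $\dim F|_A=\dim F$, so $p(A)\ge k\ge2$. Thus $p(A)\ge2$ in both cases. This also gives (A2) and (A3), and (A1) holds since $G$ is 2-connected.

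*Step 2: linear relations among powers.* Apply Lemma 2 to all edges of $H$. For generic $a$, the cone $X_a$ has dimension $k$ and is a complete intersection. Its points with two zero coordinates have codimension at least two.

Where $x$ has at most one zero coordinate, the map $(a,x)\mapsto\mathbf Z^\top(ax^d)$ is a submersion, since no cycle consists of one edge. By the algebraic Sard theorem, for generic $a$ the equations of $X_a$ have full Jacobian rank at all such points. A complete intersection whose Jacobian has full rank outside codimension two is normal [21, Thm. 18.15]. A cone is connected, so $X_a$ is irreducible, and its ideal is generated by the forms $z\cdot(ax^d)$, $z\in Z$.

For $d\geq 2$, the functions $x_e^d$ are linearly independent on $F$. Indeed, by Menger's theorem, each edge $e$ of $H$ lies on two cycles with no other common edge. Differentiating a linear relation at one cycle, in the direction of the other, isolates the coefficient of $x_e^d$. Consequently,
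$$\sum_{e}c_ex_e^d=0\text{ on }X_a\quad\Longrightarrow\quad c=az\text{ for some }z\in Z_{\mathbb C}. \tag{7}$$

*Step 3: test configurations.* We need only one rigid example, and its flows may have either sign. A *configuration* consists of a real $x^0\in F$ with no zero coordinate and real potential drops $y_e=\pi^0_i-\pi^0_{i'}$ on the links $e=ii'$, such that $y_e/x_e^0>0$. On edges at $\omega$, put $y_e=x_e^0$. Let $a=y/(x^0)^d$, and let $M$ now be a small real neighborhood of $x^0$ in $X_a$. On $M$, put $\eta_e=(x_e/x_e^0)^d$. Each point of $M$ has potentials with $\pi_i-\pi_{i'}=y_e\eta_e$ on links.

Configurations form an open subset of a real vector space. By the implicit function theorem, their maps to $a|_E$ and to $(y/x^0)|_E$ are open. So almost every configuration has generic $a$ and generic slopes.

For real $j\notin\{0,1\}$, call a configuration *$j$-free* if $c\eta^j\perp Z$ on $M$ forces $c_e=0$ on all links. The Taylor coefficients of $\eta^j$ in $v$ are rational in $(x^0,y)$. So if one configuration is $j$-free, almost all are. We will construct one using the following fact.

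> (F) If three positive functions on $M$ are pairwise nonproportional and lie in a two-dimensional space, their $j$th powers are linearly independent.

To prove (F), normalize the functions to equal $1$ at $x^0$ and divide by the first. They become $1+\theta_i\sigma$, with $\sigma$ nonconstant and the $\theta_i$ distinct. The first three Taylor coefficients of their $j$th powers are $1$, $j\theta_i$ and $j(j-1)\theta_i^2/2$, and these form a nonsingular matrix.

*Step 4: building $H$.* A *point* of a graph will mean a vertex, or a new vertex subdividing an edge. Joining two points that do not lie on a common edge preserves simplicity and 3-connectivity [19], [22, §3.2]. We claim that $H$ arises by such operations from a $K_4$ containing $\omega$. The argument follows [22].

A cycle of $G$, together with three paths from $\omega$ to it that meet only at $\omega$, gives a subdivided $K_4$. Suppose that $H$ contains a subdivision of the current graph $H'\ne H$. If an edge of $H'$ is properly subdivided, its two ends do not separate $H$. So some path, otherwise outside the subdivision, joins an inner vertex of that edge to a point off that edge. This is the next operation.

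If no edge is subdivided, take a path that joins two vertices of $H'$ and is otherwise outside $H'$. If its ends are not adjacent in $H'$, it is the next operation. If they are, reroute their edge along it and use the preceding case. The number of edges grows at each operation, which proves the claim.

*Step 5: a $j$-free configuration exists.* For $H=K_4$, the graph $G$ is a triangle. Distinct potentials and generic positive slopes give a configuration. For a generic configuration, the three functions $\eta_e$ on links are linearly dependent, and they are pairwise nonproportional by (7). So (F) applies.

Now let $H$ arise from $H'$ by adding $e=ww'$. Take a generic $j$-free configuration of $H'$ with distinct potentials. If $w$ subdivides an edge $f$, orient $f$ away from an end $i\ne\omega$. Give both halves the flow $x_f$, and put
$$\pi_w=\pi_i-\theta y_f\eta_f,\qquad 0<\theta<1.$$
Treat $w'$ in the same way, with an edge $f'$ and a parameter $\theta'$. The old flows are unaffected.

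We first set $x_e^0=0$. To make sense of this limit, describe $M$ by potentials. A link $f=ii'$ has $\eta_f=(\pi_i-\pi_{i'})/y_f$ and carries the flow $x_f^0\eta_f^{1/d}$. Conservation determines all potentials from the terminal ones, by the implicit function theorem, because the links with $x^0_f/y_f>0$ connect $G$. Thus the functions $\eta_f$ on links depend continuously on $(x^0,y)$, even at $x_e^0=0$, and being $j$-free is an open condition. If the limit is $j$-free, a small flow of the right sign around a cycle through $e$ gives a $j$-free configuration.

So suppose that $c\eta^j\perp Z$ in the limit.

- **Case (a): neither end of $e$ is $\omega$.** The numbers $c_f\eta_f^j$ are the drops of some potentials $\varphi$. By induction, $\varphi$ has the same value at all old vertices, which we take to be zero. The equation on $e$ becomes
$$\gamma\eta_f^j-\gamma'\eta_{f'}^j=c_e\eta_e^j,$$
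where the terms on the left are $\varphi_w$ and $\varphi_{w'}$, and a term is absent if that end is an old vertex. If both ends are old, then $c=0$.

  Otherwise, let $w$ subdivide $f$. Then $\eta_e$ is proportional to $B-\theta y_f\eta_f$, where $B=\pi_i-\pi_{w'}$. We have $B=\zeta\cdot(y\eta)$ for a unit flow $\zeta$ in $H'$ from $i$ to $w'$. When $w'$ is new, this flow delivers $1-\theta'$ and $\theta'$ to the two ends of $f'$. Since $w'$ is not on $f$, no multiple of $f$ turns $\zeta$ into a circulation. By (7), $B$ is not a multiple of $\eta_f$.

  Fix $\theta'$, and take three values of $\theta$ with $y_e\neq0$. By (F), for one of them $\eta_e^j$ lies outside the span of $\eta_f^j$ and $\eta_{f'}^j$. With this choice, $c_e=0$. By (7), $\eta_f$ and $\eta_{f'}$ are not proportional, so $\gamma=\gamma'=0$. Hence $c=0$.

- **Case (b): $w'=\omega$.** Restrict to the part of $M$ on which $e$ carries no flow. By induction, $c$ vanishes on every link that was not subdivided. If $w$ subdivides $f$ into $f_1$ and $f_2$, a cycle of $G$ through them gives $c_{f_1}\eta_{f_1}^j+c_{f_2}\eta_{f_2}^j=0$ on all of $M$. The two functions agree when $e$ carries no flow and differ otherwise. Hence $c=0$.

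*Step 6: rigidity.* Choose a generic configuration that is $j$-free for every rational $j\notin\{0,1\}$. This excludes only countably many sets of measure zero. By Lemma 2, its $\lambda_e$ are pairwise independent. So the space $S$ of complex formal solutions, with constant terms allowed, is finite-dimensional.

Since $X_a$ is a cone, the operator $h\mapsto xh'$ preserves $S$. Therefore $S$ is spanned by generalized eigenvectors of this operator. They have the form
$$h_e=\eta_e^{\,j}\,Q_e(\log\eta_e),$$
with $j\in\mathbb C$ and polynomials $Q_e$. The identities $z\cdot h(x)=0$ continue analytically along all paths in the connected manifold of points of $X_a$ with no zero coordinate.

Suppose that $Q_f\neq0$, and take $z\in Z$ with $z_f\ne0$. The set $X_a\cap\{x_f=0\}$ has dimension $k-1$. By Step 2, it contains a smooth point of $X_a$ with no other zero coordinate. Take a holomorphic disc in $X_a$ centered there, on which $\eta_f=\tau^m$ for some integer $m\ge1$. All terms of $z\cdot h$ with $e\ne f$ are holomorphic on this disc. So $\tau^{mj}Q_f(m\log\tau+\text{const})$ is single-valued. This forces $mj$ to be an integer and $Q_f$ to be constant.

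Thus $S$ is spanned by solutions $c\eta^j$ with $j$ rational, and only $j=0$ and $j=1$ can occur. For $j=0$ we get constants. For $j=1$, (7) shows that $\operatorname{diag}(c/y)$ preserves $Z$, so $c=\kappa y$ on links.

The configuration is therefore rigid, and its only formal solutions without constant terms are the multiples of $L$. In particular, null profiles are constant. Lemma 3 now gives a nonzero polynomial $\tilde P(a,x)$ on $\mathbb R^E\times F$ whose nonvanishing implies rigidity. Step 3 of the proof of Theorem 2 completes the proof. ∎

For example, the Braess network is a blind spot. With an on-ramp at one of its two inner nodes, $H$ becomes a wheel, and almost all quartic BPR delays are revealed. If $G$ is 3-connected, a second origin at any intermediate node has the same effect.

The condition $d\ge2$ cannot be dropped. With two origins and affine delays, $M$ lies in an affine plane. The profile $c(x-x^0)$ is then consistent as soon as $c$ satisfies $2(n-|V|+1)$ linear equations. If $n\le2|V|-4$, as for the cube, these have at least two independent solutions. So on such a network no affine delay profile is revealed.

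## VI. When the Counts Are Noisy

In practice there are only finitely many counts, and they are inexact. We say that a finite set $\hat X\subset\mathbb R^E$ is *$\varepsilon$-accurate* for $K\subset M$ if its Hausdorff distance from $K$ is at most $\varepsilon$. The demands need not be recorded.

Fix an integer $s\ge2$, a constant $\Lambda$, and a compact interval of positive flows whose interior contains all flows under consideration. Call a model $g$ *fitted* if, on this interval,
$$\|g_e\|_{C^s}\le\Lambda,\qquad g_e'\ge1/\Lambda,\qquad \operatorname{dist}(g(\hat x),Z^\perp)\le\Lambda\varepsilon\quad(\hat x\in\hat X).$$
These constraints are convex, and $\ell$ satisfies them when $\Lambda$ is large enough.

**Theorem 4.** *Let $\ell=b+ax^d$ be stably revealed by $M$, as in Theorem 3. Fix $\alpha$, $\beta$ and a demand in $\mathcal D$. Let $x^*$ be the link flow of an ideal choice equilibrium, with $x_e^*\in\operatorname{int}I_e$ for all $e$. There are a compact $K\subset M$ and a neighborhood $O$ of $x^*$ such that the following holds for all small $\varepsilon$, with $C$ independent of $\varepsilon$ and of the data. Every model fitted to data that are $\varepsilon$-accurate for $K$ has a choice equilibrium in $O$, and each of its choice equilibria $x\in O$ satisfies*
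$$|x-x^*|^2\le C\varepsilon^{1-1/s}.$$
*If $x^*$ is socially optimal and uses all routes, then also $J_{\rm soc}(x)-J_{\rm soc}(x^*)\le C\varepsilon^{1-1/s}$.*

*Proof.* Take compact intervals $J_e\subset\operatorname{int}I_e$ with $x_e^*$ in their interiors. Let $O=\prod J_e$, and take $K$ from (3). Put $\delta=\varepsilon^{1-1/s}$.

A fitted model has $R_K(g)=O(\varepsilon)$. So $r=g-\kappa\ell-\nu$ is $O(\varepsilon)$ on the $J_e$, for some $\kappa$ and $\nu$. The profile $\kappa\ell+\nu$ is bounded and lies in a fixed finite-dimensional space, so $r$ is bounded in $C^s$. The Landau–Kolmogorov inequality gives $r'=O(\delta)$. For a fixed unit vector $z\in Z$, (2) gives
$$1/\Lambda\le\sum_e z_e^2g_e'(x_e^*)=\kappa\sum_ez_e^2\ell_e'(x_e^*)+O(\delta).$$
Hence $\kappa$ is bounded below by a positive constant.

Divide by $\kappa$ and use (2) again. On $O\cap F$, altruistic vehicles compare routes by the link costs $\mu+\psi$, where $\mu=\ell+\beta x\ell'$ and $\psi=O(\delta)$. Extend each $\psi_e$ continuously by constants outside $J_e$. The extended game has continuous costs, so it has an equilibrium. Write any such equilibrium as $x=\bar x+\tilde x$, with selfish part $\bar x$ and altruistic part $\tilde x$, and split $x^*$ in the same way. The equilibrium conditions give
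$$(\ell(x)-\ell(x^*))\cdot(\bar x-\bar x^*)\le0,\qquad(\mu(x)-\mu(x^*))\cdot(\tilde x-\tilde x^*)\le O(\delta).$$
For BPR delays, $\mu(x)-\mu(x^*)=(1+\beta d)(\ell(x)-\ell(x^*))$. Therefore
$$\sum_ea_e(x_e^*)^{d-1}(x_e-x_e^*)^2\le(\ell(x)-\ell(x^*))\cdot(x-x^*)\le O(\delta).$$
For small $\varepsilon$ this places $x$ in $O$, where the extended game and the fitted model have the same equilibria. Finally, at an optimum that uses all routes, $\nabla J_{\rm soc}(x^*)\perp Z$. Since $x-x^*\in Z$, the excess social delay is $O(|x-x^*|^2)$. ∎

Suppose that a fully informed authority could induce the optimum by routing the fraction $\alpha$ of each commodity. The optimum is then an ideal choice equilibrium for $\beta=1$, because every route that it uses has least marginal cost. This is the network form of the abundance condition in [1]. Under the assumptions of Theorem 4, the same fleet has nearly optimal equilibria without any measurement of delays.

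## VII. Conclusion

For reduced networks with separable delays and interior equilibria, we characterized when selfish counts generically determine the altruistic costs on the observed ranges: exactly when there is no blind spot. An isolated on-ramp fails this test, while an on-ramp that feeds a 3-connected single-destination network lets almost all nonlinear BPR delays be calibrated stably. We have not bounded the degree $d_0$ or the stability constants, and we have not treated unused routes or the nonseparable merging terms of [1].
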